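# Noise Acts as Ridge Regularization in Matrix-Free Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank preconditioning helps an interior point method only if the spectral decay of the data survives the barrier weights, which become singular near the solution. We prove that it survives when the costs and right-hand sides are noisy. For an arbitrary constraint matrix $A$, variables and multipliers bounded by $R$, and noise densities bounded by $\phi$, let $d=\log\det(I+\phi^2R^2AA^T)$. The Newton system at every barrier parameter then has effective dimension $O(d)$, with an exponential tail. We also give an algorithm that solves these separable quadratic programs to high accuracy in polylogarithmically many passes over $A$. Up to logarithmic factors, it uses $d$ matrix-vector products and $\operatorname{nnz}(A)+nd^3$ operations. The number of products is nearly optimal as a function of $d$, and without noise no such bound holds. The results extend to monotone affine variational inequalities over a box.

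## 1 Introduction

Ridge regression with a large matrix is cheap when the singular values decay. A sketch whose size is the effective dimension at the ridge level gives a preconditioner, and each further digit of accuracy costs a constant number of matrix-vector products (*matvecs*) [1, 12]. One would like the same for linear and quadratic programs (QPs).

Chu, Santos and Udell [5] pursue this goal by applying the randomized Nyström preconditioner inside the regularized interior point method (IPM) of [18]. Their theory requires a sketch larger than the effective dimension of the *reweighted* normal equations, with a ridge level that tends to zero. The spectrum of the data does not control this quantity, which can approach the full dimension. Yet they report that a fixed sketch size works well. This raises the question we address: does spectral decay of the data make a high-accuracy solution cheap?

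Our model problem is

$$
\text{(P):}\qquad \underset{0\le x\le R\mathbf 1}{\text{minimize}}\quad \tfrac12x^TQx+c^Tx+R\,\|(b-Ax)_+\|_1 ,
$$

where $Q\succeq0$ is diagonal and $n$ is the total number of variables and constraints. The penalty is exact for $Ax\ge b$ when there are optimal multipliers below $R$. A bound of this kind is also assumed in [5, 18].

In the worst case the answer is no (Proposition 5.1). We show that it is yes if the entries of $b$ and $c$ are independent with densities at most $\phi$, as they are after any independent Gaussian perturbation. The matrix $A$ is arbitrary and is not perturbed. The governing parameter is

$$
d=\log\det(I+\phi^2R^2AA^T)=\sum_j\log\bigl(1+\phi^2R^2\sigma_j(A)^2\bigr).
$$

Up to a logarithm, this is the effective dimension of $AA^T$ with the ridge level set by the noise. It does not depend on the target accuracy.

**Contributions.** We prove three results.

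1. The dimension of the optimal basis of a linear program, and the effective dimension of the Newton system at any barrier parameter, are $O(d)$ with exponential tails (Theorems 3.1 and 3.2). Hence one fixed Nyström sketch size suffices along the central path.
2. A new algorithm solves (P) to accuracy $\epsilon$ with $\tilde O(1)$ passes over $A$, $\tilde O(d)$ matvecs and $\tilde O(\operatorname{nnz}(A)+nd^3)$ operations (Theorem 4.2). The dependence on $1/\epsilon$ is polylogarithmic, and $A$ may have full rank with both dimensions large.
3. The matvec bound is optimal in $d$ up to logarithms, and the noise cannot be removed (Proposition 5.1).

**Comparison to earlier work.** Table 1 lists the closest guarantees. Fast high-accuracy solvers such as [3, 14, 16] depend on the exact rank. One can instead add curvature of order $\epsilon/n$ and sketch the Hessian [1, 17], but the sketch size then tends to the rank as $\epsilon\to0$. We know of no earlier high-accuracy bound for (P) that depends only on the spectrum at a level independent of $\epsilon$.

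*Table 1: Guarantees for structured programs, up to logarithmic factors.*

| Method | Structure used | Cost |
|---|---|---|
| Nys-IP-PMM [5] | effective dimension of each Newton system | $n^4$ iterations, one sketch each |
| Lee and Sidford [16] | rank $r$, linear programs | $\sqrt r$ linear solves |
| van den Brand et al. [3] | rank $r$, linear programs | $nr+r^3$ operations |
| Karmarkar et al. [15] | games with bounded entries | $\epsilon^{-2/3}$ matvecs |
| This paper | spectrum at the noise level | $1$ pass, $d$ matvecs, $\operatorname{nnz}(A)+nd^3$ operations |

Several of our ingredients have precedents. The bounded-density model is that of Beier and Vöcking [2]. Spielman and Teng [19] change variables from the data to the optimal solution when the matrix is also perturbed. Dyer and Frieze [11] and Gautier et al. [13] show that a right-hand side uniform on a zonotope selects an optimal basis with probability proportional to its determinant. Theorem 3.1 is a counterpart of that fact for arbitrary product noise. Weighting a barrier by leverage scores follows [16], and ridge leverage scores come from the low-rank approximation literature [8]. Proximal steps that treat a low-rank model exactly appear in [15].

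Dereziński et al. [10] show that oblivious perturbation of the matrix does not reduce the worst-case matvec complexity of linear systems. This is consistent with our bounds, which improve on $n$ only when the spectrum decays.

**Organization.** Section 2 gives background. Section 3 bounds the effective dimension, Section 4 presents the algorithm, and Section 5 gives applications and lower bounds. Proofs are in Appendix A.

**Notation.** Products, quotients and minima of vectors are entrywise, and we identify a diagonal matrix with its diagonal. We write $\|u\|_h^2=\sum_ih_iu_i^2$ and $\Theta^J=\prod_{i\in J}\Theta_i$. Unmarked norms are Euclidean or spectral. A *pass* is a batch of matvecs with a matrix and its transpose, all chosen before any result is seen. We use exact real arithmetic and count a root of a scalar cubic as one operation. The notation $\tilde O$ hides polynomials in $\log(nB/(\epsilon\delta))$, where $B$ is defined below and $\delta$ is the failure probability.

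## 2 Background

### 2.1 Monotone problems over a box

Call $K\in\mathbb R^{n\times n}$ *monotone* if $K+K^T\succeq0$. Given a monotone $K$, a diagonal $D\succeq0$ and a vector $q$, put

$$
F(x)=(D+K)x+q,\qquad \operatorname{gap}(x)=\max_{u\in[0,1]^n}F(x)^T(x-u).
$$

We seek $x\in[0,1]^n$ with $\operatorname{gap}(x)\le\epsilon$. A *solution* is a point with zero gap. We are given a number $B$ with $\|D\|\le B$ and $\sum_{ij}|K_{ij}|\le B$, and we assume $\epsilon\le B$.

Symmetric $K$ gives box-constrained convex QP. After the variables and multipliers are divided by $R$, the saddle-point form of (P) is the case

$$
K=R^2\begin{bmatrix}0&-A^T\\A&0\end{bmatrix},\qquad D=R^2\begin{bmatrix}Q&0\\0&0\end{bmatrix},\qquad q=R\begin{bmatrix}c\\-b\end{bmatrix}. \tag{1}
$$

In both cases the gap bounds the error in the objective.

The *central point* with parameter $\mu>0$ is the unique $x\in(0,1)^n$ satisfying

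$$
F(x)=z-z',\qquad z=\mu/x,\qquad z'=\mu/(1-x). \tag{2}
$$

Its Newton matrix is $\Theta^{-1}+K$, where $\Theta^{-1}=D+\mu/x^2+\mu/(1-x)^2$.

### 2.2 Effective dimension and Nyström preconditioning

Define the effective dimension of the Newton system by

$$
d_{\rm eff}(\Theta)=\operatorname{tr}\bigl(\Theta K(I+\Theta K)^{-1}\bigr).
$$

For symmetric $K$, the scaled Newton matrix is $N+I$ with $N=\Theta^{1/2}K\Theta^{1/2}$, and $\operatorname{tr}N(N+I)^{-1}=d_{\rm eff}(\Theta)$. For (1), split $\Theta$ into blocks $\Theta_x,\Theta_y$. The scaled normal equations have matrix $N+I$ with $N=R^4\Theta_y^{1/2}A\Theta_xA^T\Theta_y^{1/2}$, and $\operatorname{tr}N(N+I)^{-1}=d_{\rm eff}(\Theta)/2$.

By [20, Thm. 4.1], a Nyström sketch of size $O(\operatorname{tr}N(N+I)^{-1}+\log(1/\delta))$ reduces the condition number of $N+I$ to an absolute constant with probability $1-\delta$.

### 2.3 Sparse sketches

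A random $\Omega\in\mathbb R^{\ell\times n}$ is a *$k$-sketch* if, for each fixed matrix $C$, with probability at least $1-\delta'$,

$$
\|C^T\Omega^T\Omega C-C^TC\|\le\tfrac14\bigl(\|C\|^2+\|C\|_F^2/k\bigr). \tag{3}
$$

Sparse sign matrices with $\ell=O(k\log(k/\delta'))$ rows and $O(\log(k/\delta'))$ nonzeros per column are $k$-sketches [7], [9, Thm. 1 and Sec. 2.1]. We always take $\ell\ge k$.

### 2.4 The noise model

**Assumption 2.1.** The matrices $D,K$ are fixed and the entries of $q$ are independent. There are numbers $\phi_i>0$ such that each coordinate $i$ is either *noisy*, meaning that $q_i$ has a density bounded by $\phi_i$, or *curved*, meaning that $D_i\ge1/\phi_i$.

With $\Phi=\operatorname{diag}(\phi_i)$, set

$$
d=\log\det(I+\Phi K).
$$

For (1) we have $\phi_i=\phi/R$, and this is the parameter of the introduction. Noise and curvature enter $d$ in the same way, although noise does not make the problem strongly convex.

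## 3 Effective dimension along the central path

The *free set* of $x$ is $\{i:0<x_i<1\}$. For a linear program it consists of the basic variables and the multipliers of the active constraints.

**Theorem 3.1.** *Suppose $D=0$ and Assumption 2.1 holds. For each $J\subseteq[n]$,*

$$
\Pr(\text{some solution has free set }J)\le\Phi^J\det K_{JJ}.
$$

*Consequently, for each $t\ge0$, the probability that some solution has at least $6d+t$ free coordinates is at most $2^{-t}$.*

The same phenomenon holds at every barrier parameter.

**Theorem 3.2.** *Under Assumption 2.1, for every $\mu>0$ the central point satisfies*

$$
\mathbb E\,2^{d_{\rm eff}(\Theta)}\le\det(I+2\Phi K)\le e^{4d}.
$$

*In particular, $\Pr(d_{\rm eff}(\Theta)\ge6d+t)\le2^{-t}$.*

The bound involves neither $\mu$ nor $n$. Proximal terms with fixed centers are covered, since they only change $D$ and $q$.

**Corollary 3.3.** *Let $K$ be symmetric or of the form (1), and fix $T$ barrier parameters. With probability $1-\delta$, one Nyström sketch size $\ell=O(d+\log(T/\delta))$ gives constant condition number in all $T$ systems $N+I$. The same holds for iterates whose weights $\Theta$ are within a constant factor of the central ones, as in a short-step IPM.*

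*Proof.* Apply Theorem 3.2 and [20, Thm. 4.1] with a union bound. Changing $\Theta$ by a constant factor changes each eigenvalue of $N$ by at most a constant factor. ∎

The corollary moves all diagonal terms into the shift before sketching. It therefore concerns a rescaled form of the normal equations of [5], and does not analyze their implementation.

## 4 A sketched proximal barrier method

Corollary 3.3 makes each Newton step cheap, but a short-step IPM still takes about $\sqrt n$ steps per digit. We avoid following the path.

Our method maintains a point $x$, a positive diagonal metric $h$ and a level $g$. Each iteration sketches $K$ in the metric $h$ and solves a proximal barrier problem for the low-rank model. It then moves $h$ toward the resulting bound multipliers. The barrier is weighted by leverage scores, which forces the multipliers to grow on the coordinates responsible for a large effective dimension.

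With $H=\operatorname{diag}(h)$, define

$$
M_h=H^{-1/2}KH^{-1/2},\qquad V(h)=\log\det(I+M_hM_h^T).
$$

The parameters are

$$
\gamma=\frac{\epsilon^2}{10^5\,nB},\qquad L=3\log\frac{nB}{\gamma},\qquad \eta=\frac1L,\qquad\delta'=\frac{\delta}{10L^2}.
$$

Algorithm 1 builds the standard one-pass two-sided approximation [6], together with overestimates of the leverage scores.

> **Algorithm 1: Model and scores.** Input: $M$ and an integer $k\ge1$.
>
> 1. Draw independently a $k$-sketch $\Omega_1$ with $\ell_1$ rows, an $\ell_1$-sketch $\Omega_2$ with $\ell_2$ rows, and $G\in\mathbb R^{n\times r}$ with $N(0,1/r)$ entries, where $r=O(\log(n/\delta'))$.
> 2. In one pass compute $M\Omega_1^T$, $\Omega_2M$, $MG$ and $M^TG$.
> 3. Let $U$, $Z$ and $P$ be orthonormal bases for the ranges of $M\Omega_1^T$, $M^T\Omega_2^T$ and $[U\ Z]$.
> 4. Put $\hat M=U(\Omega_2U)^\dagger\Omega_2M$, in factored form, and $S=P^T\hat MP+4I$.
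> 5. Return $P$, $S$ and the scores
> $$\tilde\tau_i=2\|e_i^TU\|^2+2\|e_i^TZ\|^2+4\|e_i^T(I-UU^T)MG\|^2+4\|e_i^T(I-ZZ^T)M^TG\|^2+1/n.$$

> **Algorithm 2: Sketched proximal barrier method.** Input: $k$.
>
> Start from $x=\mathbf 1/2$, $h=B\mathbf 1$, $g=nB$. While $g\ge\gamma$:
>
> 1. Run Algorithm 1 on $M_h$, computing $F(x)$ in the same pass. Put $w=\frac g2\,\tilde\tau/\|\tilde\tau\|_1$.
> 2. Find $x^+\in(0,1)^n$ such that, with $z=w/x^+$, $z'=w/(1-x^+)$ and $u=H^{1/2}(x^+-x)$, the residual
> $$\varrho=H^{-1/2}\bigl(F(x)+D(x^+-x)-z+z'\bigr)+(4I+PSP^T)u$$
> satisfies $\|\varrho\|\le\sqrt g$.
> 3. Put $\bar h=\min\{B\mathbf 1,(D+z+z')/80\}$ and $\hat h=\min\{\bar h,Lh\}$.
> 4. Update simultaneously
> $$x\leftarrow\frac{hx+\eta\hat hx^+}{h+\eta\hat h},\qquad h\leftarrow(1-\eta)(h+\eta\hat h),\qquad g\leftarrow(1-\eta/2)g.$$
>
> Return the last $x^+$.

### 4.1 Convergence analysis

Let $(x^\circ,z^\circ,z'^\circ)$ solve (2) for $\mu^\circ=\gamma/(2n)$, and put

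$$
h^\circ=D+z^\circ+z'^\circ,\qquad \kappa=e^{-21}\,\frac{k}{40\,\ell_2}.
$$

The algorithm does not know $h^\circ$. The next result says that it nevertheless does as well as a method given this metric in advance. It holds for each fixed $q$.

**Proposition 4.1.** *Suppose $\|q\|_\infty\le B$ and $k\ge2V(\kappa h^\circ)$. With probability at least $1-\delta/2$, Algorithm 2 maintains*

$$
\|x-x^\circ\|_h^2\le g,\qquad V(h)\le k, \tag{4}
$$

*and after at most $L^2$ passes it returns a point with gap at most $\epsilon$.*

The argument behind Theorem 3.2 also bounds $V(\kappa h^\circ)$, which gives our main result.

**Theorem 4.2.** *Instate Assumption 2.1 and let $\bar d=\max\{d,1\}$. There is a randomized algorithm, not given $\Phi$ or $d$, with the following guarantee. With probability at least $1-\delta-\Pr(\|q\|_\infty>B)$, it returns $x\in[0,1]^n$ with $\operatorname{gap}(x)\le\epsilon$, using*

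1. *$\tilde O(1)$ passes, containing $\tilde O(\bar d)$ matvecs with $K$ and $K^T$ in total;*
2. *$\tilde O(n\bar d^{\,3})$ further operations and $\tilde O(n\bar d)$ working memory.*

*If the nonzero entries of $K$ are available, all the matvecs together cost $\tilde O(\operatorname{nnz}(K)+n\bar d)$ operations.*

### 4.2 Implementation

Step 2 of Algorithm 2 makes no use of $K$. It is a diagonal-plus-low-rank barrier problem, which reduces to a strongly monotone equation in at most $2\ell_2$ unknowns. For the operation count we solve this equation by the ellipsoid method (Lemma A.7).

Since $d$ is unknown, we run Algorithm 2 for $k=1,2,4,\dots$ and test the gap after each run with one matvec. A run is abandoned if $S+S^T\not\succeq2I$ or if step 2 exceeds the operation count in Lemma A.7.

## 5 Applications and lower bounds

### 5.1 Linear programs and separable QPs

Add independent $N(0,\sigma^2)$ noise to arbitrary $b$ and $c$ in (P). Then $d\le\log\det(I+R^2AA^T/\sigma^2)$. Theorem 4.2 solves the perturbed problem to accuracy $\epsilon$, which may be far below $\sigma$, in $\tilde O(\operatorname{nnz}(A)+n\bar d^{\,3})$ operations. For a dense square $A$ this is nearly linear time whenever $\bar d\le n^{1/3}$.

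If $\sigma_j(A)\le\sigma_1j^{-\alpha}$ with $\alpha>1/2$, then $d=O_\alpha((R\sigma_1/\sigma)^{1/\alpha})$. If the singular values decay geometrically, $d$ is polylogarithmic in $R\sigma_1/\sigma$.

Equality constraints fit the same form, with multipliers in $[-R,R]$. Each multiplier strictly inside this interval is a free coordinate, however. The gain over the rank therefore comes from inequality and penalized constraints.

### 5.2 Support vector machines

Let $X$ have columns $a_i$, with labels $y_i=\pm1$, and consider

$$
\text{minimize}\quad\tfrac12\|v\|^2+C\sum_i(m_i-y_ia_i^Tv)_+ .
$$

Suppose the margins $m_i$ are independent with densities at most $\phi$. In the saddle-point form the dual variables are noisy. The coordinates of $v$ are curved and can be confined to a box that is never active. Scaling to the unit cube gives

$$
d=\log\det(I+\phi CXX^T).
$$

So the classifier is computed to high accuracy in $\tilde O(1)$ passes over the data. Theorem 3.1, applied to the dual QP, shows that at most $6d+\log_2(1/\delta)$ dual variables lie strictly between their bounds, with probability $1-\delta$.

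### 5.3 Lower bounds

Theorem 3.1 is tight for every spectrum, up to the logarithm that separates $d$ from the effective dimension. If $K=\operatorname{diag}(\lambda_j)$ and each $q_j$ is uniform on $[-1/\phi,0]$, the expected number of free coordinates is $\sum_j\min\{1,\phi\lambda_j\}$.

For matvecs we have the following consequence of [4].

**Proposition 5.1.** *Consider instances with $D=0$ and symmetric $K\succeq0$ in either of two classes:*

1. *$\|K\|\le5$ and $q=\bar q+\xi$, with $\|\bar q\|_\infty\le n$ and $\xi$ uniform on $[-n^{-20},n^{-20}]^n$;*
2. *$\|K\|\le5n^{-3}$ and $q$ deterministic, with $\|q\|_\infty\le1$.*

*Any randomized algorithm that reaches gap $n^{-23}$ with probability $1/2$ on every instance of one of these classes needs $\Omega(n/\log n)$ matvecs.*

In the first class $d=O(n\log n)$, so $\Omega(d/\log^2d)$ matvecs are necessary. In the second class $\log\det(I+K)\le1$ for large $n$. Noise of unit size would reduce the cost of these instances to $\tilde O(1)$ matvecs, while without noise it is nearly $n$.

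## 6 Concluding remarks

Noise in the linear data keeps the Newton systems as compressible as a ridge regression problem at the noise level, at any accuracy. A proximal barrier method can exploit this in polylogarithmically many passes.

The constants and logarithmic factors in our algorithm are large, and we make no claim about its practical speed or its behavior in finite precision. Our matvec lower bound is for the worst spectrum with a given $d$. Whether linear programs require nearly $d$ matvecs for every spectrum remains open.

## References

1. H. Avron, K. L. Clarkson and D. P. Woodruff, *Sharper bounds for regularized data fitting*, APPROX/RANDOM, 2017.
2. R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput., 35 (2006).
3. J. van den Brand, Y. T. Lee, A. Sidford and Z. Song, *Solving tall dense linear programs in nearly linear time*, STOC, 2020.
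4. M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, *The gradient complexity of linear regression*, COLT, 2020.
5. Y.-C. Chu, L.-R. Santos and M. Udell, *Randomized Nyström preconditioned interior point-proximal method of multipliers*, arXiv:2404.14524.
6. K. L. Clarkson and D. P. Woodruff, *Numerical linear algebra in the streaming model*, STOC, 2009.
7. M. B. Cohen, *Nearly tight oblivious subspace embeddings by trace inequalities*, SODA, 2016.
8. M. B. Cohen, C. Musco and C. Musco, *Input sparsity time low-rank approximation via ridge leverage score sampling*, SODA, 2017.
9. M. B. Cohen, J. Nelson and D. P. Woodruff, *Optimal approximate matrix product in terms of stable rank*, arXiv:1507.02268.
10. M. Dereziński, M. W. Mahoney, R. A. Meyer and C. Musco, *From smoothed analysis to backward error: The power of adaptive perturbations*, arXiv:2611.18545.
11. M. Dyer and A. Frieze, *Random walks, totally unimodular matrices, and a randomised dual simplex algorithm*, Math. Program., 64 (1994).
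12. Z. Frangella, J. A. Tropp and M. Udell, *Randomized Nyström preconditioning*, SIAM J. Matrix Anal. Appl., 44 (2023).
13. G. Gautier, R. Bardenet and M. Valko, *Zonotope hit-and-run for efficient sampling from projection DPPs*, ICML, 2017.
14. Y. Gu, Z. Song and L. Zhang, *Faster algorithms for structured linear and kernel support vector machines*, arXiv:2307.07735.
15. I. Karmarkar, L. O'Carroll and A. Sidford, *Solving matrix games with near-optimal matvec complexity*, arXiv:2601.02347.
16. Y. T. Lee and A. Sidford, *Solving linear programs with sqrt(rank) linear system solves*, arXiv:1910.08033.
17. M. Pilanci and M. J. Wainwright, *Iterative Hessian sketch*, J. Mach. Learn. Res., 17 (2016).
18. S. Pougkakiotis and J. Gondzio, *An interior point-proximal method of multipliers for convex quadratic programming*, Comput. Optim. Appl., 78 (2021).
19. D. A. Spielman and S.-H. Teng, *Smoothed analysis of interior-point algorithms: Termination*, arXiv:cs/0301019.
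20. S. Zhao, Z. Frangella and M. Udell, *NysADMM: Faster composite convex optimization via low-rank approximation*, ICML, 2022.

## Appendix A Proofs

### A.1 Monotone matrices

Write $d_2(M)=\sum_j\sigma_j(M)^2/(1+\sigma_j(M)^2)$.

**Lemma A.1.** *Let $M$ be monotone and $\theta=\operatorname{tr}M(I+M)^{-1}$. Then:*

- *(a) all principal minors of $M$ are nonnegative, so $\det(I+\Theta M)=\sum_J\Theta^J\det M_{JJ}$ is nondecreasing in the diagonal matrix $\Theta\succeq0$;*
- *(b) $\log\det(I+aM)\le a^2\log\det(I+M)$ for $a\ge1$;*
- *(c) $2^\theta\le\det(I+2M)/\det(I+M)$;*
- *(d) $d_2(M)\le2\theta$.*

*Proof.* Principal submatrices of $M$ are monotone, so their eigenvalues have nonnegative real part. Nonreal eigenvalues come in conjugate pairs, which gives (a). For an eigenvalue $\lambda$ of $M$,

$$
|1+a\lambda|^2\le1+a^2(2\operatorname{Re}\lambda+|\lambda|^2)\le|1+\lambda|^{2a^2},
$$

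which gives (b).

For (c), draw $J$ with probability proportional to $\det M_{JJ}$. The determinant ratio equals $\mathbb E\,2^{|J|}$. Differentiating $\log\det(I+tM)$ at $t=1$ gives $\mathbb E|J|=\theta$. Now apply Jensen's inequality.

For (d), put $Y=M(I+M)^{-1}$. For $v=(I+M)u$ we have $v^TYv=u^TMu+\|Mu\|^2\ge\|Yv\|^2$, so $\theta\ge\|Y\|_F^2$. Since $(I+M)^T(I+M)\preceq2(I+M^TM)$, we also have $\|Y\|_F^2\ge d_2(M)/2$. ∎

We apply the lemma to $\Theta^{1/2}K\Theta^{1/2}$, which is monotone and has the same eigenvalues as $\Theta K$.

### A.2 Proof of Theorem 3.1

Let $C=[n]\setminus J$ and condition on $q_C$. For $v\in\{0,1\}^C$, let $Z_v$ be the set of $x_J\in(0,1)^J$ for which

$$
s=K_{CJ}x_J+K_{CC}v+q_C
$$

has $s_i\ge0$ where $v_i=0$ and $s_i\le0$ where $v_i=1$. A solution with free set $J$ exists exactly when $q_J$ belongs to $\bigcup_v(-K_{JJ}Z_v-K_{JC}v)$. The conditional probability is therefore at most $\Phi^J\det K_{JJ}\sum_v\operatorname{vol}Z_v$.

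Suppose $x_J\in Z_v\cap Z_{v'}$ with $v\ne v'$, and let $s,s'$ be the corresponding vectors. Every term of $\sum_i(v_i-v_i')(s_i-s_i')$ is nonpositive, while monotonicity makes the sum nonnegative. Hence $s_i=0$ at a coordinate where $v$ and $v'$ differ. This confines $(x_J,q_C)$ to a finite union of hyperplanes. By Fubini's theorem, for almost every $q_C$ the sets $Z_v$ overlap only in null sets, so $\sum_v\operatorname{vol}Z_v\le1$.

Finally, by Lemma A.1(a,b),

$$
\sum_{|J|\ge6d+t}\Phi^J\det K_{JJ}\le2^{-6d-t}\det(I+2\Phi K)\le2^{-6d-t}e^{4d}\le2^{-t}.\qquad∎
$$

### A.3 Proof of Theorem 3.2 and required lemmas

Let $\psi_i(t)=D_it^2/2-\mu\log t-\mu\log(1-t)$. Equation (2) reads $\psi'(x)+Kx+q=0$, and $\Theta_i=1/\psi_i''(x_i)$. Each $\psi_i'$ is an increasing bijection from $(0,1)$ onto $\mathbb R$. Thus a solution exists by Brouwer's theorem, applied to $x\mapsto(\psi')^{-1}(-Kx-q)$. It is unique by strict monotonicity. The same is true of each principal subsystem.

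**Lemma A.2.** *Let $\bar\Theta_i=a_i(x_i)\Theta_i$ for measurable functions $a_i\ge0$, and let $\Lambda\ge1$. Suppose $\int_0^1a_i\le\Lambda$ for noisy $i$, and $\bar\Theta_i\le\phi_i$ for all other $i$. Then*

$$
\mathbb E\,\frac{\det(I+2\bar\Theta K)}{\det(I+\Theta K)}\le\det(I+2\Lambda\Phi K).
$$

*Proof.* Let $J$ consist of noisy coordinates, put $C=[n]\setminus J$, and condition on $q_C$. The equations indexed by $C$ determine $x_C$ as a smooth function of $x_J$. The equations indexed by $J$ then define a smooth bijection $x_J\mapsto q_J$ from $(0,1)^J$ onto $\mathbb R^J$. Its Jacobian matrix is the negative of a Schur complement, with absolute determinant

$$
\frac{\det(\Theta^{-1}+K)}{\det(\Theta_C^{-1}+K_{CC})}\le\frac{\det(I+\Theta K)}{\Theta^J}.
$$

The inequality uses $\det(I+\Theta_CK_{CC})\ge1$. Changing variables from $q_J$ to $x_J$ gives

$$
\mathbb E\left[\frac{\bar\Theta^J}{\det(I+\Theta K)}\,\middle|\,q_C\right]\le\Phi^J\int_{(0,1)^J}\prod_{i\in J}a_i(x_i)\,dx_J\le\Lambda^{|J|}\Phi^J.
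$$

The unconditional bound extends to every $J$, because each remaining factor $\bar\Theta_i$ is at most $\phi_i$. Multiply by $2^{|J|}\det K_{JJ}\ge0$ and sum over $J$. ∎

*Proof of Theorem 3.2.* Take $a_i=1$ and $\Lambda=1$. For curved $i$ we have $\Theta_i\le1/D_i\le\phi_i$. Combine Lemma A.2 with Lemma A.1(b,c) and Markov's inequality. ∎

**Lemma A.3.** *With probability at least $1-\delta/2$, either $\|q\|_\infty>B$ or $d_2(M_{h^\circ})=O(L^2d+\log(2/\delta))$.*

*Proof.* Take $\mu=\mu^\circ$, and regard $h_i^\circ=D_i+\mu/x_i+\mu/(1-x_i)$ as a function of $x_i$. Then

$$
\max\{|\psi_i'|,\,4\mu,\,D_i\}\le h_i^\circ\le\psi_i''.
$$

Let $\bar\Theta_i=1/h_i^\circ$ if $|\psi_i'(x_i)|\le2B$, and $\bar\Theta_i=0$ otherwise. For curved $i$ this is at most $\phi_i$. The substitution $t=\psi_i'(x_i)$ gives

$$
\int_0^1a_i\le\int_{-2B}^{2B}\frac{dt}{\max\{|t|,4\mu\}}=2+2\log\frac B{2\mu}=:\Lambda=O(L).
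$$

If $\|q\|_\infty\le B$, then $|\psi_i'(x_i)|=|(Kx+q)_i|\le2B$ for all $i$, so $\bar\Theta=1/h^\circ\ge\Theta$. On this event, Lemma A.1(a,c,d) gives

$$
2^{d_2(M_{h^\circ})/2}\le\frac{\det(I+2\bar\Theta K)}{\det(I+\bar\Theta K)}\le\frac{\det(I+2\bar\Theta K)}{\det(I+\Theta K)}.
$$

By Lemmas A.2 and A.1(b), the last ratio has expectation at most $e^{4\Lambda^2d}$. Apply Markov's inequality. ∎

### A.4 Lemmas for Proposition 4.1

For $M=M_h$, define the sum of the row and column ridge leverage scores,

$$
\tau_i(h)=\bigl(MM^T(I+MM^T)^{-1}\bigr)_{ii}+\bigl(M^TM(I+M^TM)^{-1}\bigr)_{ii}.
$$

Differentiation gives $\tau_i=-\partial V/\partial\log h_i$, and $\|\tau\|_1=2d_2(M_h)\le2V(h)$.

**Lemma A.4 (sketch).** *If $V(h)\le k$, then with probability at least $1-5\delta'$ Algorithm 1 satisfies*

$$
\|M-\hat M\|\le3,\qquad\tilde\tau\ge\tau,\qquad\|\tilde\tau\|_1\le40\ell_2 .
$$

*On this event $S+S^T\succeq2I$, and $E=4I+PSP^T-M$ satisfies $E+E^T\succeq2I$ and $\|E\|\le11$.*

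*Proof.* Apply (3) to $\Omega_1$ and $C=M^T(I+MM^T)^{-1/2}$, for which $\|C\|\le1$ and $\|C\|_F^2=d_2(M)\le k$. Conjugating by $(I+MM^T)^{1/2}$ gives

$$
M\Omega_1^T\Omega_1M^T\succeq\tfrac12(MM^T-I).
$$

Multiply on both sides by $I-UU^T$, which annihilates the left side. This shows that $R_1=(I-UU^T)M$ has $\|R_1\|\le1$. Also $\sigma_j(R_1)\le\sigma_j(M)$, so

$$
\|R_1\|_F^2\le\sum_j\min\{1,\sigma_j(M)^2\}\le2k.
$$

The same argument with $\Omega_2$ gives these bounds for $R_2=(I-ZZ^T)M^T$.

The sketch $\Omega_2$ is independent of $U$ and $R_1$. Two more uses of (3) give $\sigma_{\min}(\Omega_2U)^2\ge1/2$ and $\|\Omega_2R_1\|^2\le2$. Therefore

$$
\|M-\hat M\|=\|R_1-U(\Omega_2U)^\dagger\Omega_2R_1\|\le3.
$$

The row part of $\tau_i$ is $\|(I+M^TM)^{-1/2}M^Te_i\|^2$. Splitting $e_i$ along the range of $U$ bounds it by $2\|e_i^TU\|^2+2\|e_i^TR_1\|^2$. The column part is bounded in the same way using $Z$ and $R_2$. With probability $1-\delta'$, multiplication by $G$ preserves the squared norms of all rows of $R_1$ and $R_2$ within a factor of two. Thus $\tilde\tau\ge\tau$ and

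$$
\|\tilde\tau\|_1\le2\ell_1+2\ell_2+32k+1\le40\ell_2.
$$

The range of $P$ contains the ranges of $\hat M$ and $\hat M^T$. Hence $E=(\hat M-M)+4PP^T+4I$. The remaining claims follow from $\|\hat M-M\|\le3$ and the monotonicity of $M$. ∎

In the next three lemmas we consider one iteration in which $g\ge\gamma$, the invariants (4) hold, and the event of Lemma A.4 occurs. We also assume $\|q\|_\infty\le B$ and

$$
e^{-L}B\le h_i\le B\quad\text{for all }i. \tag{5}
$$

**Lemma A.5 (proximal step).** *Any output of step 2 satisfies $\|u\|\le14\sqrt g$ and*

$$
\|x^+-x^\circ\|_{\hat h}^2\le g/2,\qquad\sum_i\tau_i\,h_i^\circ/\bar h_i\le6160\,\|\tilde\tau\|_1,\qquad\operatorname{gap}(x^+)\le156\sqrt{nBg}.
$$

*Proof.* By the definitions of $\varrho$ and $E$,

$$
F(x^+)+r=z-z',\qquad r=H^{1/2}(Eu-\varrho).
$$

Put $e=x^+-x^\circ$ and $a=\|e\|_h$. Since $u=H^{1/2}e-H^{1/2}(x-x^\circ)$, Lemma A.4 and (4) give $r^Te\ge a^2-12\sqrt g\,a$.

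Define the nonnegative numbers

$$
\beta=z^Tx^\circ+z'^T(1-x^\circ),\qquad\beta^\circ=z^{\circ T}x^++z'^{\circ T}(1-x^+).
$$

We have $z^Tx^++z'^T(1-x^+)=2\|w\|_1=g$. The corresponding sum at $x^\circ$ is $2n\mu^\circ=\gamma\le g$. Subtract $F(x^\circ)=z^\circ-z'^\circ$ from the equation for $F(x^+)$ and take the inner product with $e$. Monotonicity of $K$ yields

$$
\|e\|_D^2+a^2-12\sqrt g\,a+\beta+\beta^\circ\le2g .
$$

It follows that

$$
a\le13\sqrt g,\qquad\|u\|\le14\sqrt g,\qquad\|e\|_D^2+\beta+\beta^\circ\le38g. \tag{6}
$$

Both $x_i^++x_i^\circ$ and $(1-x_i^+)+(1-x_i^\circ)$ are upper bounds on $e_i^2$. Hence

$$
\|e\|_{D+z+z'}^2\le\|e\|_D^2+\beta+g\le39g,
$$

which proves the first inequality.

Next, $|z_i^\circ-z_i'^\circ|=|F(x^\circ)_i|\le3B$ and $\min\{z_i^\circ,z_i'^\circ\}\le2\mu^\circ$. So $h_i^\circ\le5B$, and

$$
h_i^\circ/\bar h_i\le80\,(1+z_i^\circ/z_i+z_i'^\circ/z_i').
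$$

On the other hand, $\sum_iw_i(z_i^\circ/z_i+z_i'^\circ/z_i')=\beta^\circ\le38g=76\|w\|_1$. Since $w$ is proportional to $\tilde\tau\ge\tau$, the second inequality follows with the constant $80\cdot77=6160$.

Finally, $\operatorname{gap}(x^+)\le g+\|r\|_1$. By (5) and (6),

$$
\|r\|_1\le\sqrt{nB}\,\|Eu-\varrho\|\le155\sqrt{nBg}.
$$

As $g\le nB$, this proves the third inequality. ∎

**Lemma A.6 (potential).** *The updated metric $h'$ satisfies*

$$
V(h')\le V(h)+\tfrac\eta8\bigl(V(\kappa h^\circ)+k/2-V(h)\bigr).
$$

*Proof.* If $K_i$ denotes row $i$ of $K$, the row part of $\tau_i(h)$ equals

$$
h_i^{-1}K_i(H+K^TH^{-1}K)^{-1}K_i^T.
$$

The column part has the same form with $K$ transposed. Thus $\tau(\tilde h)\ge\tau(h)/4$ whenever $h\le\tilde h\le2h$. Since $\eta\hat h\le h$, integration along the segment from $h$ to $h+\eta\hat h$ gives

$$
V(h+\eta\hat h)\le V(h)-\frac\eta8\sum_i\tau_i\,\hat h_i/h_i .
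$$

Multiplying the metric by $1-\eta$ increases $V$ by at most

$$
\bigl((1-\eta)^{-2}-1\bigr)\,d_2(M_{h+\eta\hat h})\le3\eta\,d_2(M_h)=\tfrac32\eta\|\tau\|_1.
$$

Here we used $\eta\le1/8$ and the fact that enlarging $h$ decreases every singular value of $M_h$. So

$$
V(h')-V(h)\le\frac\eta8\Bigl(12\|\tau\|_1-\sum_i\tau_i\,\hat h_i/h_i\Bigr). \tag{7}
$$

By (5), $\bar h_i/h_i\le e^L$. Therefore

$$
\frac{\hat h_i}{h_i}=\min\Bigl\{\frac{\bar h_i}{h_i},L\Bigr\}\ge\log\frac{\bar h_i}{h_i}=\log\frac{\kappa h_i^\circ}{h_i}+\log\frac{\bar h_i}{\kappa h_i^\circ}. \tag{8}
$$

By the Cauchy–Binet formula, $e^{V(h)}=\sum_{|I|=|J|}(\det K_{IJ})^2/(h^Ih^J)$. Hence $V$ is convex in $\log h$, and

$$
\sum_i\tau_i\log(\kappa h_i^\circ/h_i)\ge V(h)-V(\kappa h^\circ).
$$

For the last term in (8), use $\log y\ge12-e^{11}/y$ with Lemmas A.4 and A.5:

$$
\sum_i\tau_i\log\frac{\bar h_i}{\kappa h_i^\circ}\ge12\|\tau\|_1-e^{11}\kappa\cdot6160\cdot40\ell_2\ge12\|\tau\|_1-k/2 .
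$$

Substituting these two bounds into (7) proves the lemma. ∎

**Lemma A.7 (model problem).** *Step 2 can be carried out in $O(n\ell_2^3L)$ operations.*

*Proof.* Write $\varrho=\Xi(u)+PSP^Tu$. The map $\Xi$ is separable. Each component is a bijection from an open interval onto $\mathbb R$ with slope at least $4$, and it is inverted by solving a cubic.

Let $P$ have $p\le2\ell_2$ columns. For $y\in\mathbb R^p$ put

$$
u(y)=\Xi^{-1}(-Py),\qquad\Gamma(y)=S^{-1}y-P^Tu(y).
$$

The residual at $u(y)$ is $-PS\Gamma(y)$. Let $s=\|S\|$, so that $1\le s\le e^L+7$ by (5). It suffices to find $y$ with $\|\Gamma(y)\|\le\sqrt g/s$.

Since $S+S^T\succeq2I$, the map $\Gamma$ is $2$-Lipschitz and strongly monotone with modulus $s^{-2}$. It therefore has a unique zero $y^*$. Lemma A.5 applies to $u(y^*)$ and gives $\|y^*\|\le14s\sqrt g$.

Run the ellipsoid method from the ball of radius $15s\sqrt g$ about the origin. If the current center $y$ fails the test, then $\|y-y^*\|\ge\sqrt g/(2s)$. For every $y'$ with $\|y'-y^*\|\le\sqrt g/(4s^3)$ we then have

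$$
\Gamma(y)^T(y-y')\ge s^{-2}\|y-y^*\|^2-2\|y-y^*\|\,\|y'-y^*\|\ge0 .
$$

So the cut with normal $\Gamma(y)$ retains this small ball. Each cut multiplies the volume by at most $e^{-1/(2p+2)}$. The method therefore stops after $O(p^2\log(60s^4))=O(p^2L)$ steps, each costing $O(np)$ operations. ∎

### A.5 Proofs of Proposition 4.1 and Theorem 4.2

*Proof of Proposition 4.1.* There are at most $1+2L\log(nB/\gamma)\le L^2$ iterations.

The upper bound in (5) is preserved because $\hat h\le B\mathbf 1$. For the lower bound, $1-\eta\ge(1-\eta/2)^3$ gives $h_i\ge B\,(g/(nB))^3\ge e^{-L}B$ as long as $g\ge\gamma$.

Initially $\|x-x^\circ\|_h^2\le nB$ and $V(h)\le\|K\|_F^2/B^2\le1$, so (4) holds. Suppose (4) holds at the start of an iteration and the event of Lemma A.4 occurs. Denote the updated quantities by primes. Convexity of the square in each coordinate, together with Lemma A.5, gives

$$
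\|x'-x^\circ\|_{h'}^2\le(1-\eta)\bigl(\|x-x^\circ\|_h^2+\eta\|x^+-x^\circ\|_{\hat h}^2\bigr)\le(1-\eta)(1+\eta/2)g\le g'.
$$

Lemma A.6 and $V(\kappa h^\circ)\le k/2$ give

$$
V(h')\le(1-\eta/8)V(h)+\eta k/8\le k.
$$

Thus (4) is preserved. The sketches are drawn afresh in each iteration, so the total failure probability is at most $5\delta'L^2=\delta/2$.

In the last iteration $g\le2\gamma$. Lemma A.5 then gives $\operatorname{gap}(x^+)\le156\sqrt{2nB\gamma}\le\epsilon$. ∎

*Proof of Theorem 4.2.* Suppose $\|q\|_\infty\le B$ and the bound of Lemma A.3 holds. Since $h_i^\circ\ge4\mu^\circ$, we have $\|M_{h^\circ}\|\le e^L$. Apply the inequalities

$$
\log(1+t/\kappa^2)\le\kappa^{-2}\log(1+t),\qquad\log(1+t)\le\bigl(1+\log(1+t)\bigr)\frac t{1+t}
$$

to the squared singular values of $M_{h^\circ}$. They give $V(\kappa h^\circ)=O(\kappa^{-2}L)\,d_2(M_{h^\circ})$.

Also $\kappa^{-1}=O(\log^2(k/\delta'))$, and $d_2(M_{h^\circ})\le n$ always. Hence $k\ge2V(\kappa h^\circ)$ holds for all $k\ge k_0$, where $k_0=\tilde O(\min\{\bar d,n\})$.

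By Proposition 4.1, the first run with $k\ge k_0$ succeeds with probability at least $1-\delta/2$. Up to and including this run there are $O(L^2\log(2k_0))$ passes. Each pass uses $\ell_1+\ell_2+2r+1=\tilde O(\bar d)$ matvecs.

The remaining work per pass is $O(n\ell_2^2)$ for Algorithm 1 and $O(n\ell_2^3L)$ for Lemma A.7, in $\tilde O(n\ell_2)$ memory. The sketches have $\tilde O(1)$ nonzeros per column and $G$ has $\tilde O(1)$ columns. So each nonzero entry of $K$ takes part in $\tilde O(1)$ operations per pass. ∎

### A.6 Proof of Proposition 5.1

Let $W=XX^T$, where $X$ is $n\times n$ with independent $N(0,1/n)$ entries. The Wishart eigenvalue theorem of [4] provides constants $p_0,C_1>0$ with two properties for large $n$:

- Any algorithm that uses at most $n/2$ adaptive matvecs misestimates $\lambda_{\min}(W)$ by at least $1/(4n^2)$ with probability at least $p_0$.
- With probability at least $1-p_0/2$, both $\lambda_{\min}(W)\le C_1n^{-2}$ and $\|W\|\le5$.

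The limit law of $n^2\lambda_{\min}(W)$, also recorded in [4], has no atom at zero. So $\lambda_{\min}(W)\ge n^{-3}$ with probability $1-o(1)$. Assume these three spectral bounds.

Suppose a solver for the first class uses $T$ matvecs. Given a unit vector $v$, apply it to $K=W$ and $\bar q=-W\mathbf 1/2-n^{-4}v$. The solution

$$
x^*=\mathbf 1/2+W^{-1}(n^{-4}v-\xi)
$$

is interior, and $\operatorname{gap}(x)\ge n^{-3}\|x-x^*\|^2$. If $\operatorname{gap}(x)\le n^{-20}$, then $n^4(x-\mathbf 1/2)$ is within $n^{-4}$ of $W^{-1}v$. A solver for the second class gives the same conclusion if we omit $\xi$ and multiply $K$ and $\bar q$ by $n^{-3}$. In either case, one matvec detects a failed call, which we then repeat.

Start from a random unit vector $v_0$ and apply this approximate inverse $t=\lceil C'\log n\rceil$ times, rescaling the input of each call. Put $\omega=\|W^{-1}\|\ge1/5$. With probability $1-o(1)$, the component of $v_0$ along the bottom eigenvector has magnitude at least $1/n$, and $4t$ calls suffice. The accumulated error is $O(tn^{-4}\omega^t)$, so the result $v_t$ satisfies

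$$
\omega^t/(2n)\le\|v_t\|\le2\omega^t.
$$

For a large enough constant $C'$, the estimate $\|v_t\|^{-1/t}$ is within $1/(8n^2)$ of $\lambda_{\min}(W)$. This procedure uses at most $4t(T+2)$ matvecs and fails with probability at most $p_0/2+o(1)<p_0$. Hence $4t(T+2)>n/2$, and $T=\Omega(n/\log n)$. ∎
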